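\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{\LARGE \bf A Short Proof of the Cooperation Theorem\\ for Translating Evaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit-speed pursuer intercepts $n$ slower evaders in a prescribed order, reaching each by a horizontal move and then a vertical one. The evaders travel upward at speeds chosen from a common interval. Bajaj, Garcia and Bopardikar gave conditions under which an evader should give up its greedy speed to delay the interception of its successor, the earlier motions being fixed, and identified the speed it should use. We prove this theorem, with one misprinted sign corrected, from a one-round formula and the identity $|w|\pm w=2\max\{\pm w,0\}$. The proof allows time-varying speeds. The pairwise rule need not maximize the time of the last interception, but the same identity gives an algorithm that does, in $O(n)$ arithmetic operations. For two groups of constant-speed evaders and a pursuer free to choose its route, we also prove their upper bound up to an additive constant and correct their formula for the group size that maximizes it.
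\end{abstract}

\section{Introduction}
One pursuer must intercept $n$ evaders in a given order. Each evader moves up its own vertical line at a speed between $u_{\min}$ and $u_{\max}$, where $0<u_{\min}<u_{\max}<1$. The pursuer has unit speed. It crosses horizontally to the line of its current target and then closes in along that line. The evaders act as a team and want the pursuit to last as long as possible. Bajaj, Garcia and Bopardikar~\cite{BGB} introduced this model, with applications such as border protection and decoy placement in mind.

\subsection{Related work}
Successive pursuit of several evaders is studied in~\cite{CK,Liu}. For the present model, the central result is the cooperation theorem \cite[Theorem III.13 with Lemma III.12]{BGB}, whose two-evader case is \cite[Theorem III.8 with Lemma III.7]{BGB}. It ends a chain of thirteen statements that treat one, two and $n$ evaders in turn, using derivative tests, comparisons of geometric configurations and repeated inductions. We know of no other proof.

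Our tools have precedents. Time plus position and time minus position are standard coordinates for routing on a line; see~\cite{BES}. Dynamic programming solves the one-dimensional moving-target traveling salesman problem~\cite{HRZ,Rote}, in which the speeds are given and the order is sought. It also finds longest tours through stationary imprecise points in a given order~\cite{LvK}. Section~\ref{sec:limit} follows the plan of~\cite{BGB} and uses the strip argument of Few~\cite{Few} and the change of scale of Hammar and Nilsson~\cite{HN}.

\subsection{Contributions}
The main contribution is a short proof of the cooperation theorem, contained entirely in Lemma~\ref{lem:one} and Theorem~\ref{thm:pair}. An intercept time is the larger of two quantities. One depends on the preceding evader only through the distance the pursuer \emph{descends} to reach it, and the other only through the distance the pursuer \emph{climbs}. The lowest speed maximizes the descent and the highest maximizes the climb, so it remains to compare two numbers. This handles both cases of the theorem and every consecutive pair at once, with no induction or differentiation.

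The theorem concerns the intercept time of the second evader of a pair, with the earlier motions fixed, and its general statement in~\cite{BGB} needs one sign corrected. We show by example that it fails without this correction, and also fails if it is read as a claim about later interceptions.

Two further results are not needed for that proof. First, Theorem~\ref{thm:all} solves the evasion problem exactly for every $n$, which~\cite{BGB} does for $n\le2$. Second, Theorem~\ref{thm:limit} treats the large-$n$ bound \cite[Theorem IV.3]{BGB}, where the speeds are constant and the pursuer chooses its route. The bound holds up to an additive constant. The formula given there for its maximizer is false in general, and we replace it.

\subsection{Organization}
Section~\ref{sec:prob} sets up the model. Section~\ref{sec:strategy} proves the cooperation theorem and then gives the exact algorithm. Section~\ref{sec:limit} deals with the large-$n$ bound, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:conc} concludes.

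\section{Problem formulation}\label{sec:prob}
Write $\ell=u_{\min}$ and $h=u_{\max}$, so that $0<\ell<h<1$. The pursuer starts at $(X,Y)$. Evader $E_k$ starts at $(x_k,y_k)$ at time $0$ and moves upward. Its speed may be any measurable function of time with values in $[\ell,h]$. Every play of feedback strategies produces such motions, so our upper bounds on intercept times apply to those strategies too.

\begin{definition}[Manhattan pursuit]
In round $k=1,\dots,n$, the pursuer travels horizontally to abscissa $x_k$ and then vertically toward $E_k$ until they meet, always at unit speed. Only this meeting counts as the interception of $E_k$.
\end{definition}

Let $t_k$ and $z_k$ be the time and height of that interception, with $t_0=0$ and $z_0=Y$.

\begin{problem}[Optimal evasion]\label{prob}
Choose the motions of the evaders so that $t_n$ is as large as possible.
\end{problem}

Put $d_k=|x_k-x_{k-1}|$, where $x_0=X$. The vertical move of round $k$ starts at time $s_k=t_{k-1}+d_k$ and has signed length $w_k=z_k-z_{k-1}$. Let $v_k\in[\ell,h]$ be the mean speed of $E_k$ on $[0,t_k]$, chosen arbitrarily if $t_k=0$. Then
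\begin{equation}\label{eq:model}
t_k=s_k+|w_k|,\qquad z_k=y_k+v_kt_k .
\end{equation}
At time $s_k$, the lead of $E_k$ over the pursuer, if $E_k$ has constant speed $v$, is
\[
g_k(v)=y_k+vs_k-z_{k-1}.
\]
This is nondecreasing in $v$. We write $a^\pm=\max\{\pm a,0\}$, so that $w_k^+$ is the climb and $w_k^-$ the descent in round $k$.

As in~\cite{BGB}, let
\[
U=\frac{2}{2+\ell-h},\qquad V=\frac{\ell+h}{2+\ell-h}.
\]
Clearing denominators verifies the identities
\begin{gather}
\frac{h-V}{1-h}=\frac{V-\ell}{1+\ell}=U-1>0,\label{eq:UV}\\
\frac{\sigma+\zeta}{1-h}-\frac{\sigma-\zeta}{1+\ell}=c\,(\zeta+V\sigma)\label{eq:compare}
\end{gather}
for all real $\sigma,\zeta$, where $c=2/\big(U(1-h)(1+\ell)\big)>0$. In particular, $\ell<V<h$.

\section{Evasive Strategy}\label{sec:strategy}
We compute one round, apply the result to a consecutive pair, and finally extend the argument to the whole team.

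\subsection{Single evader}
\begin{lemma}[One round]\label{lem:one}
In every round,
\begin{equation}\label{eq:w}
w_k^+=\frac{g_k(v_k)^+}{1-v_k},\qquad w_k^-=\frac{g_k(v_k)^-}{1+v_k}.
\end{equation}
If the earlier rounds are fixed, then $w_k^+$ is largest at $v_k=h$, $w_k^-$ is largest at $v_k=\ell$, and the largest value of $t_k$ is
\begin{equation}\label{eq:best}
\max\Big\{\frac{s_k-z_{k-1}+y_k}{1-h},\ \frac{s_k+z_{k-1}-y_k}{1+\ell}\Big\}.
\end{equation}
It is attained at $v_k=h$ if the first entry is maximal, and at $v_k=\ell$ if the second is.
\end{lemma}
\begin{proof}
By \eqref{eq:model},
\[
g_k(v_k)=w_k-v_k|w_k|=(1-v_k)w_k^+-(1+v_k)w_k^-.
\]
This gives \eqref{eq:w}, and the claims on $w_k^\pm$ follow because $g_k$ is nondecreasing. Adding $s_k$ to $|w_k|=\max\{\frac{g_k(v_k)}{1-v_k},\frac{-g_k(v_k)}{1+v_k}\}$ gives
\[
t_k=\max\Big\{\frac{s_k-z_{k-1}+y_k}{1-v_k},\ \frac{s_k+z_{k-1}-y_k}{1+v_k}\Big\}.
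\]
The entry equal to $t_k\ge0$ has a nonnegative numerator, so it is at most the corresponding entry of \eqref{eq:best}. Conversely, $v_k=h$ makes $t_k$ at least the first entry of \eqref{eq:best}, and $v_k=\ell$ makes it at least the second.
\end{proof}

Thus a round depends on the motion of its evader only through the mean speed. A speed of $E_k$ is \emph{greedy} if it maximizes $t_k$. By \eqref{eq:compare}, the first entry of \eqref{eq:best} minus the second is $c\,g_k(V)$. Hence $h$ is greedy when $g_k(V)\ge0$, and $\ell$ is greedy when $g_k(V)\le0$.

\subsection{Two consecutive evaders}
In Case 1 below, $h$ is greedy for $E_{k-1}$, and in Case 2, $\ell$ is. The theorem prescribes the opposite extreme.

\begin{theorem}[Cooperation theorem]\label{thm:pair}
Let $2\le k\le n$ and fix any motions of $E_1,\dots,E_{k-2}$. Write $g=g_{k-1}$, and let $\tau(v)$ be the value of $t_{k-1}$ when $v_{k-1}=v$. Over all motions of $E_{k-1}$ and $E_k$, the time $t_k$ is maximized by the following constant speeds.

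\noindent{\bf (i) Case 1:} $(v_{k-1},v_k)=(\ell,h)$, if $g(\ell)\le0\le g(V)$ and
\begin{equation}\label{eq:c1}
y_k>y_{k-1}-Vd_k+(h-V)\tau(h)+Ug(\ell).
\end{equation}
{\bf (ii) Case 2:} $(v_{k-1},v_k)=(h,\ell)$, if $g(V)\le0\le g(h)$ and
\begin{equation}\label{eq:c2}
y_k\le y_{k-1}-Vd_k+(\ell-V)\tau(\ell)+Ug(h).
\end{equation}
No other value of $v_{k-1}$ is optimal in Case 1 if $g(\ell)<0$, or in Case 2 if $g(h)>0$ and \eqref{eq:c2} is strict.
\end{theorem}
\begin{proof}
Put $s=s_{k-1}$, $z=z_{k-2}$ and $w=w_{k-1}$; the first two are fixed. We have $s_k=s+d_k+|w|$ and $z_{k-1}=z+w$. Since $|w|\mp w=2w^\mp$, the value \eqref{eq:best} is the larger of
\[
\frac{s+d_k+y_k-z+2w^-}{1-h},\qquad
\frac{s+d_k-y_k+z+2w^+}{1+\ell}.
\]
By Lemma~\ref{lem:one}, the first takes its largest value $T^\uparrow$ at $v_{k-1}=\ell$, and the second takes its largest value $T^\downarrow$ at $v_{k-1}=h$. So $(\ell,h)$ is optimal if $T^\uparrow\ge T^\downarrow$, and $(h,\ell)$ is optimal if $T^\uparrow\le T^\downarrow$.

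It remains to recognize this comparison in the hypotheses. In both cases $g(\ell)\le0\le g(h)$, so \eqref{eq:w} and \eqref{eq:compare} give $T^\uparrow-T^\downarrow=c\,(y_k-\theta)$, where
\[
\theta=z-V(s+d_k)+Ug(\ell)+Ug(h).
\]
Also $\tau(h)=s+\frac{g(h)}{1-h}$ and $\tau(\ell)=s-\frac{g(\ell)}{1+\ell}$. By \eqref{eq:UV}, for both $v=h$ and $v=\ell$,
\begin{align*}
y_{k-1}+(v-V)\tau(v)&=y_{k-1}+(v-V)s+(U-1)g(v)\\
&=z-Vs+Ug(v).
\end{align*}
Hence the right sides of \eqref{eq:c1} and \eqref{eq:c2} both equal $\theta$, which proves (i) and (ii).

Finally, if $y_k>\theta$, an optimal motion must maximize $w^-$. When $g(\ell)<0$, this forces $v_{k-1}=\ell$ by \eqref{eq:w}. If $y_k<\theta$, it must maximize $w^+$, which forces $v_{k-1}=h$ when $g(h)>0$.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:print}
For $k=2$, the hypotheses are those of \cite[Lemma III.7]{BGB}. At the tie $g(V)=0$ both extremes are greedy, and we use $h$ in Case 1 and $\ell$ in Case 2. For $k>2$, substituting
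\[
g(v)=vd_{k-1}+y_{k-1}-y_{k-2}-(v_{k-2}-v)t_{k-2}
\]
gives the hypotheses of \cite[Lemma III.12]{BGB}, with two differences. First, inequality (5) there has $y_{k-1}-y_k$ where its two-evader version requires $y_k-y_{k-1}$. Section~\ref{sec:ex} shows that this sign must be corrected. Second, the sum of round durations standing for $\tau$ there includes round $k$. Since $\ell<V<h$, enlarging $\tau$ only makes \eqref{eq:c1} and \eqref{eq:c2} more restrictive, so Theorem~\ref{thm:pair} covers that version as well. The objective $t_k$ is the one compared in the proofs of~\cite{BGB}.
\end{remark}

\subsection{$n$ evaders}
To solve Problem~\ref{prob}, we accumulate the climbs and descents. Translate the plane so that $Y=0$, and put
\[
D_k=\sum_{i\le k}d_i,\qquad p_k=\sum_{i\le k}w_i^+,\qquad q_k=\sum_{i\le k}w_i^-.
\]
Algorithm~\ref{alg} computes the largest possible values $\bar p_k$ and $\bar q_k$ of $p_k$ and $q_k$. These need not be attained by the same motion. That does no harm, because each later step needs only one of them. The algorithm uses the affine functions
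\[
G_k(v)=y_k+vD_k-(1-v)\bar p_{k-1}+(1+v)\bar q_{k-1}.
\]

\begin{algorithm}[t]
\DontPrintSemicolon
$\bar p_0\gets0$,\quad $\bar q_0\gets0$\;
\For{$k=1,\dots,n-1$}{
$\bar p_k\gets\bar p_{k-1}+G_k(h)^+/(1-h)$\;
$\bar q_k\gets\bar q_{k-1}+G_k(\ell)^-/(1+\ell)$\;}
$v_n\gets h$ if $G_n(V)\ge0$, otherwise $v_n\gets\ell$\;
$r\gets V$\;
\For{$k=n$ down to $2$}{
$v_{k-1}\gets\ell$ if $G_k(r)\ge0$, otherwise $v_{k-1}\gets h$\;
$r\gets v_{k-1}$\;}
\caption{Optimal speeds (with $Y=0$)}\label{alg}
\end{algorithm}

\begin{theorem}[Optimal team strategy]\label{thm:all}
The constant speeds returned by Algorithm~\ref{alg}, after $O(n)$ arithmetic operations, solve Problem~\ref{prob}. With $Y=0$, the optimal time is
\begin{equation}\label{eq:value}
T^*=\max\Big\{\frac{D_n+y_n+2\bar q_{n-1}}{1-h},\frac{D_n-y_n+2\bar p_{n-1}}{1+\ell}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We have $s_k=D_k+p_{k-1}+q_{k-1}$ and $z_{k-1}=p_{k-1}-q_{k-1}$. Lemma~\ref{lem:one} therefore gives, for every motion,
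\begin{align}
p_k&\le\max\Big\{\frac{y_k+hD_k+(1+h)q_{k-1}}{1-h},\ p_{k-1}\Big\},\label{eq:p}\\
q_k&\le\max\Big\{q_{k-1},\ \frac{(1-\ell)p_{k-1}-y_k-\ell D_k}{1+\ell}\Big\},\label{eq:q}
\end{align}
with equality in \eqref{eq:p} if $v_k=h$ and in \eqref{eq:q} if $v_k=\ell$. By definition, the barred sequences satisfy both with equality. The right sides are nondecreasing in $p_{k-1}$ and $q_{k-1}$, so $p_k\le\bar p_k$ and $q_k\le\bar q_k$ by induction. Now \eqref{eq:best} gives $t_n\le T^*$.

For the returned speeds and $1\le k<n$, we claim that $p_k=\bar p_k$ if $v_k=h$, and $q_k=\bar q_k$ if $v_k=\ell$. For $k=1$ this is the equality case above. For $k>1$, take the maximum that defines $\bar p_k$ or $\bar q_k$, respectively. Of the two barred variables, its first entry involves only $\bar q_{k-1}$ and its second only $\bar p_{k-1}$. The first minus the second is a positive multiple of $G_k(v_k)$. So the algorithm sets $v_{k-1}=\ell$ when the first entry is maximal, and $v_{k-1}=h$ otherwise. By induction, that maximal entry keeps its value when the bar is removed, and the claim follows.

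The entries of \eqref{eq:value} have the same form, and by \eqref{eq:compare} their difference is $c\,G_n(V)$. So again a maximal entry keeps its value when the bar is removed (trivially if $n=1$). By Lemma~\ref{lem:one}, the chosen $v_n$ then gives $t_n=T^*$.
\end{proof}

\section{Fundamental Limit}\label{sec:limit}
In this section, as in \cite[Section IV]{BGB}, the pursuer knows the speeds, chooses the order, and moves in any direction at unit speed. All evaders start in a fixed axis-parallel rectangle of area $A>0$. There are $m$ evaders of constant speed $h$ and $n-m$ of constant speed $\ell$, where $1\le m<n$. The two groups start in axis-parallel subrectangles of areas $A_h$ and $A_\ell$. Implied constants depend only on $\ell$, $h$, the fixed rectangle and the pursuer's starting point.

\begin{lemma}[Few's bound~\cite{Few}]\label{lem:few}
Any $m\ge1$ points in an $a\times b$ rectangle lie on a path of length at most $\sqrt{2abm}+a+b$.
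\end{lemma}
\begin{proof}
The case $ab=0$ is trivial. Otherwise divide the rectangle into $N=\lceil\sqrt{2mb/a}\,\rceil$ equal strips, bounded by $N+1$ segments of length $a$. Form one path that snakes along the even-numbered segments and another along the odd-numbered ones. Each visits every point by a perpendicular detour, out and back, from its nearest segment. The two detours to a point have total length $2b/N$. So the two paths have total length at most
\[
(N+1)a+2b+2mb/N\le2\big(\sqrt{2abm}+a+b\big).
\]
Take the shorter one.
\end{proof}

The time to intercept a target of speed $v$ at current offset $(\xi,\eta)$ is the nonnegative root of $t^2=\xi^2+(\eta+vt)^2$, namely
\[
\phi_v(\xi,\eta)=\frac{v\eta}{1-v^2}+\sqrt{\frac{\xi^2}{1-v^2}+\frac{\eta^2}{(1-v^2)^2}}.
\]
Let $(\Delta x,\Delta y)$ be the initial offset from the last fast evader caught to the first slow one; we use only that it is bounded. The bound in \cite[Theorem IV.3]{BGB} is
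\begin{gather*}
T=T_h+\phi_\ell\big(\Delta x,\Delta y-(h-\ell)T_h\big)+T_\ell,\\
T_h=\frac{\sqrt{2A_hm}}{(1-h^2)^{3/4}},\qquad
T_\ell=\frac{\sqrt{2A_\ell(n-m-1)}}{(1-\ell^2)^{3/4}}.
\end{gather*}

\begin{theorem}[Corrected upper bound]\label{thm:limit}
In this setting, the pursuer can intercept all evaders within time $T+O(1)$. If $A_h=A_\ell=A$ and $m_n$ is a value of $m$ that maximizes $T$, then
\[
\lim_{n\to\infty}\frac{m_n}{n}=\frac{\alpha^2}{\alpha^2+\beta^2}>\frac12,
\]
where $\alpha=\frac{1+h}{1+\ell}(1-h^2)^{-3/4}$ and $\beta=(1-\ell^2)^{-3/4}$.
\end{theorem}
\begin{proof}
Within a group of speed $v$, the offsets are constant. Along a route through the group, the first terms of $\phi_v$ telescope to $O(1)$. The second terms are Euclidean distances after a rescaling of the axes that multiplies area by $(1-v^2)^{-3/2}$, as in~\cite{HN}. By Lemma~\ref{lem:few}, the pursuer can finish the fast group at a time $t\le T_h+O(1)$. Likewise, it can finish the slow group within $T_\ell+O(1)$ of catching the first member on its route.

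At time $t$, that member is at offset $(\Delta x,\Delta y-(h-\ell)t)$. The function $\phi_\ell$ is Lipschitz, and $\phi_\ell(0,-\eta)=\eta/(1+\ell)$ for $\eta\ge0$. So the transfer takes time $\frac{h-\ell}{1+\ell}t+O(1)$, and the total is at most $\frac{1+h}{1+\ell}T_h+T_\ell+O(1)$. The same estimate with $T_h$ in place of $t$ gives
\[
T=\tfrac{1+h}{1+\ell}\,T_h+T_\ell+O(1),
\]
which proves the first claim.

If $A_h=A_\ell=A$, then, uniformly in $\mu=m/n$,
\[
T/\sqrt{2An}=\alpha\sqrt\mu+\beta\sqrt{1-\mu}+O(n^{-1/2}).
\]
By the Cauchy--Schwarz inequality, the continuous main term has the unique maximizer $\mu=\alpha^2/(\alpha^2+\beta^2)$ on $[0,1]$. Every limit point of $m_n/n$ maximizes the main term and so equals this value. It exceeds $1/2$ because $\alpha>\beta$.
\end{proof}

The additive constant cannot be dropped, since $T$ does not account for the pursuer's initial distance from the rectangle.

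\section{Numerical Examples}\label{sec:ex}
Take $\ell=1/4$ and $h=3/4$, so that $V=2/3$ and $U=4/3$. In the first three examples the pursuer starts at the origin and $E_1$ at $(16,-9)$. Then $g_1(\ell)=-5$ and $g_1(V)=5/3$. The greedy speed $h$ gives $(t_1,z_1)=(28,12)$, and the speed $\ell$ gives $(20,-4)$. For $x_2=24$, condition \eqref{eq:c1} reads $y_2>-56/3$.

\emph{Cooperation helps.} With $E_2$ at $(24,-7)$, Case 1 holds. Greedy play gives $t_2=68$, while $(\ell,h)$ gives $t_2=100$.

\emph{The pairwise rule need not maximize a later time.} Add $E_3$ at $(30,0)$. Algorithm~\ref{alg} finds $(\bar p_1,\bar q_1)=(12,4)$ and $(\bar p_2,\bar q_2)=(72,8)$. It returns $(h,\ell,h)$, with $t_3=184$. If instead $v_1=\ell$, then $g_2(\ell)=4>0$, so $q_2=4$ whatever $E_2$ does. Since $p_2\le72$, \eqref{eq:best} gives $t_3\le\max\{152,\,696/5\}=152$.

\emph{The sign in Remark~\ref{rem:print} matters.} With $E_2$ at $(24,-32)$, the best $t_2$ is $64$, attained with $v_1=h$. The choice $v_1=\ell$ allows at most $224/5$. Yet the printed inequality \cite[(5)]{BGB} reads $23>-12+t_2/12$, which holds and would prescribe $v_1=\ell$.

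\emph{The maximizing group size.} The formula in \cite[Theorem IV.3]{BGB} gives the limiting fraction of fast evaders as
\[
\frac{(h-\ell)^2}{(h-\ell)^2+(1-\ell^2)^{1/2}(1-h^2)^{3/2}}
=\frac{64}{64+7\sqrt{105}},
\]
which is below $1/2$. By Theorem~\ref{thm:limit}, the true limit exceeds $1/2$; here it is about $0.86$.

\section{Conclusions and Future Work}\label{sec:conc}
Separating the pursuer's climb from its descent reduces the cooperation theorem to a comparison of two numbers. Accumulating the same two quantities solves the fixed-order Manhattan problem for any number of evaders. The argument relies on the pursuer's horizontal and vertical travel times being additive. We leave open whether a comparable exact method exists for Euclidean pursuit, or for a pursuer that reorders its targets after seeing their speeds.

\end{document}
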